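# Primal and Dual Dimensions of Minimax Risk Measures

Claude

*Autonomous unpublished manuscript*

Abstract— **Risk-aware Q-learning evaluates risk as the saddle value of an expected loss with $p$ primal and $q$ dual variables. We ask how many variables of each kind a law-invariant coherent risk measure needs. Apart from the mean, the measures with one primal variable correspond one-to-one to a class of norms on the plane, and one dual variable is enough for all of them. With two or more primal variables, every pair of dimensions occurs. We also determine the worst-case approximation error. For measures dominated by conditional value-at-risk with tail mass $1/B$, it has order $k^{-1}\min\{1,k^{-1}\ln B\}$, where $k=1+\min\{p,q\}$.**

## I. Introduction

A model-free method for a risk-aware Markov decision process (MDP) must estimate risk from observed transitions. In [1], Huang and Haskell do this for *minimax risk measures*

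$$\rho_G(X)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E[G(z,y,X)],\qquad \mathcal Z\subset\mathbb R^p,\ \mathcal Y\subset\mathbb R^q. \tag{1}$$

Their algorithm, RaQL, keeps a pair $(z,y)$ for every state and action. Examples of (1) are given in [1], and sufficient conditions for it to define a convex risk measure are studied in [2].

In this paper, we study the converse question: which risk measures can be reached with given $p$ and $q$? Our main contribution is a classification of the law-invariant coherent measures with $p=1$ and arbitrary $q$ (Theorem 1). We then find all pairs of minimal dimensions (Theorem 2) and the optimal order of approximation (Theorem 3). We assume neither that $G$ is smooth nor that $z$ acts as a cash amount.

The known classifications concern formulas without dual variables. In [6], coherent optimized certainty equivalents are identified with piecewise linear utilities. In [7], it is shown under a continuity condition that mixtures of the mean and one conditional value-at-risk (CVaR) are the only coherent *Bayes risk measures*. These are minima of an expected loss over a scalar whose optimal value shifts with $X$. In [8], optimized certainty equivalents are characterized by their behavior under fair-coin mixtures. All these functionals are concave in the distribution, which a coherent risk measure need not be [10]. In [9], expectiles are shown to be the only elicitable law-invariant coherent measures. Adding a minimized error to the mean is the standard construction of the risk quadrangle, surveyed in [11], and errors of maximum type for expectiles and semi-deviation are known in that literature. The new part of Theorem 1 is that one explicit family of errors is *necessary*. On bounded random variables, it contains the classification of [7] as the case of a weighted $\ell_1$ norm.

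Dimension bounds have been studied in the theory of elicitation. In [12], [13], they are obtained for Bayes risks, including spectral risk measures. Those arguments use the convexity of the set of distributions sharing a minimizer, which can fail once a maximum is present. We use the Borsuk–Ulam theorem instead, as is done for nonlinear widths in [14]. Our Lemma 3 extends the observation in [8, Example 4], and the interval partition in Lemma 4 is the device of [15]. The resulting bounds on each kind of variable hold however many variables of the other kind are allowed.

## II. Preliminaries

### A. Risk measure

Let $\mathcal L=L_\infty$ over a standard atomless probability space. Random variables are costs. A map $\rho:\mathcal L\to\mathbb R$ is *coherent* if it is nondecreasing, convex and positively homogeneous, and $\rho(X+c)=\rho(X)+c$ for constants $c$. Let $\mathcal R$ be the class of law-invariant coherent measures. We write $\rho(P)$ for the risk of a variable with law $P$.

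CVaR with tail mass $\tau\in(0,1]$ is

$$C_\tau(X)=\frac1\tau\int_{1-\tau}^1F_X^{-1}(t)\,dt=\min_{z\in\mathbb R}\Big\{z+\frac1\tau\mathbb E(X-z)_+\Big\}. \tag{2}$$

For $\tau<1$, the minimizers are exactly the $(1-\tau)$-quantiles of $X$ [5]. If $X$ takes values in $[0,1]$ and has survival function $S$, then

$$C_\tau(X)=\int_0^1\min\{1,S(x)/\tau\}\,dx. \tag{3}$$

For a probability measure $\mu$ on $(0,1]$, put $R_\mu=\int C_\tau\,\mu(d\tau)$. The Kusuoka representation [3], [4] states that every $\rho\in\mathcal R$ satisfies

$$\rho=\sup_{\mu\in\mathcal M}R_\mu,\qquad \mathcal M=\{\mu:R_\mu\le\rho\}. \tag{4}$$

We call $\mu\in\mathcal M$ *optimal* for $X$ if $R_\mu(X)=\rho(X)$. The optimal measures form a convex set, which is unchanged by increasing affine transformations of $X$. Finally, let $\mathcal R_B=\{\rho\in\mathcal R:\rho\le C_{1/B}\}$.

### B. Minimax formulas for risk-aware MDPs

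RaQL is designed to solve

$$Q(s,a)=c(s,a)+\gamma\,\rho_{X\sim P(\cdot|s,a)}\big(\min_{a'}Q(X,a')\big).$$

After rescaling the costs, all values lie in $[0,1]$. We therefore work on the set $\mathcal P$ of laws on $[0,1]$, with the weak topology.

*Definition 1:* A *$(p,q)$-formula* is an expression (1) in which $\mathcal Z$ and $\mathcal Y$ are nonempty, compact and convex, and $G:\mathcal Z\times\mathcal Y\times[0,1]\to\mathbb R$ is continuous, convex in $z$ and concave in $y$. It *represents* $\rho$ if $\rho_G=\rho$ on $\mathcal P$. If $\rho$ has a representation, $p(\rho)$ and $q(\rho)$ denote the least $p$ and the least $q$, taken separately over all representations. We also define

$$e_{p,q}(\rho)=\inf_{(p,q)\text{-formulas}}\ \sup_{P\in\mathcal P}|\rho(P)-\rho_G(P)|.$$

Rounding $X$ to a fine grid shows that it is equivalent to consider only finitely supported laws, which are the ones arising in finite MDPs. The minimum and maximum of a continuous convex-concave function on compact convex sets can be exchanged [16], and we use this freely.

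## III. The Dimensions of a Minimax Risk Measure

### A. Mixtures of two laws

For a formula, let $U(z,P)=\max_y\int G(z,y,x)\,P(dx)$. This function is jointly continuous, convex in $z$, and convex in $P$. For any functional $\varphi$ of laws, define

$$\Delta_\varphi(P,P')=\varphi\big(\tfrac12P+\tfrac12P'\big)-\tfrac12\varphi(P)-\tfrac12\varphi(P').$$

On $\mathcal P$ we have

$$|\Delta_\rho-\Delta_{\rho_G}|\le2\sup_{\mathcal P}|\rho-\rho_G|. \tag{5}$$

*Lemma 1:* If $\rho\in\mathcal R$ has a representation, then $\rho\in\mathcal R_B$ for some $B$. If $\rho\in\mathcal R_B$, then $\int\tau^{-1}d\mu\le B$ for all $\mu\in\mathcal M$, the supremum in (4) is attained, and $\rho$ is $B$-Lipschitz in $L_1$.

*Proof:* Let $P_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\delta_1$. Given a representation, choose $z$ with $U(z,\delta_0)=0$. Convexity in $P$ gives $\rho(P_\varepsilon)\le B\varepsilon$ with $B=U(z,\delta_1)\ge1$. The same inequality holds whenever $\rho\in\mathcal R_B$.

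By (3), it implies $\int\min\{1/\varepsilon,1/\tau\}\,d\mu\le B$ for $\mu\in\mathcal M$, and hence $\int\tau^{-1}d\mu\le B$. Using (3) again gives $R_\mu\le C_{1/B}$. The moment bound makes $\mathcal M$ tight. Since $\tau\mapsto C_\tau(X)$ is bounded and continuous, $\mathcal M$ is weakly compact and the supremum is attained. Finally, $C_\tau$ is $\tau^{-1}$-Lipschitz in $L_1$ by (2). ■

*Lemma 2:* Let $u\mapsto P_u\in\mathcal P$ be continuous on the unit sphere of a norm on $\mathbb R^d$, and consider a $(p,q)$-formula.

(i) If $p<d$, then $\Delta_{\rho_G}(P_u,P_{-u})\le0$ for some $u$.

(ii) If $q<d$, then $\Delta_{\rho_G}(P_u,P_{-u})\ge0$ for some $u$.

*Proof:* For $\varepsilon>0$, the function $U(z,P_u)+\varepsilon\|z\|_2^2$ has a unique minimizer $z(u)\in\mathcal Z$, which is continuous in $u$. If $p<d$, the Borsuk–Ulam theorem gives $u$ with $z(u)=z(-u)$. Evaluating $U$ at this point and using convexity in $P$, we obtain

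$$\Delta_{\rho_G}(P_u,P_{-u})\le\varepsilon\max_{\mathcal Z}\|z\|_2^2.$$

Letting $\varepsilon\to0$ and using compactness of the sphere proves (i). For (ii), apply (i) to $-G$ with the roles of $z$ and $y$ exchanged. ■

*Lemma 3:* Let $\rho\in\mathcal R$. Suppose $\mu$ is optimal for both $P$ and $P'$, and $\Delta_\rho(P,P')\le0$. Then $P$ and $P'$ have a common $(1-\tau)$-quantile for every $\tau\in(0,1)$ in the support of $\mu$.

*Proof:* At $(P,P')$ we have $0\ge\Delta_\rho\ge\Delta_{R_\mu}=\int\Delta_{C_\tau}\,d\mu$. By (2), the integrand is nonnegative and continuous in $\tau$, so it vanishes on the support. Where it vanishes, a minimizer in (2) for the mixture is also a minimizer for both $P$ and $P'$. ■

### B. One primal variable

A norm $N$ on $\mathbb R^2$ is *absolute* if $N(v,w)=N(|v|,|w|)$.

*Theorem 1: (Classification)* For $\rho\in\mathcal R$ other than the mean, the following are equivalent.

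(i) $\rho$ has a $(1,q)$-representation for some $q$.

(ii) $\rho$ has a $(1,1)$-representation with Lipschitz $G$.

(iii) There is an absolute norm $N$ with $N(1,0)\le1$ such that

$$\rho(X)=\mathbb EX+\min_{z\in\mathbb R}N\big(\mathbb E(z-X)_+,\ \mathbb E(X-z)_+\big),\qquad X\in\mathcal L. \tag{6}$$

Every such norm defines a member of $\mathcal R$, and $N$ is determined by $\rho$. The measure (6) has $q(\rho)=0$ if and only if $N$ is a weighted $\ell_1$ norm.

*Proof:* For $a,b\ge0$, define

$$T_{a,b}(X)=\mathbb EX+\min_z\{a\,\mathbb E(z-X)_++b\,\mathbb E(X-z)_+\}.$$

Here and in (6), $z$ may be restricted to any compact interval containing the values of $X$. If $ab=0$, then $T_{a,b}$ is the mean. Otherwise, put $D_X(\tau)=\tau(C_\tau(X)-\mathbb EX)$. With $\tau=a/(a+b)$, formula (2) gives

$$T_{a,b}(X)=(1-a)\mathbb EX+aC_\tau(X)=\mathbb EX+(a+b)D_X(\tau). \tag{7}$$

Clearly (ii) implies (i). Steps 1–3 show that (i) implies (iii).

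**Step 1: Optimal measures have one level.** Call $X\in\mathcal L$ *regular* if its quantile function is continuous and strictly increasing. Let $\mu$ be optimal for a regular $X$, which we may take to have values in $[0,1]$. For $u\in\mathbb R^2$ with $\|u\|_\infty=1$, put

$$X_u=[2+u_1+(2+u_2)X]/8.$$

These variables take values in $[0,1]$, and $\mu$ is optimal for all of them. Lemmas 2(i) and 3 give $u\ne0$ such that $u_1+u_2F_X^{-1}(1-\tau)=0$ at every support point $\tau\in(0,1)$ of $\mu$. Hence there is at most one such point.

**Step 2: Reduction to a planar set.** Let

$$K_0=\{(a,b)\in(0,1]\times(0,\infty):T_{a,b}\le\rho\}.$$

Regular variables are $L_1$-dense in $\mathcal L$. By Lemma 1, $\rho$ therefore differs from the mean at some regular variable, and Step 1 shows that $K_0$ is nonempty. Lemma 1 and (7) give $1+b\le B$ on $K_0$. Also, a point stays in $K_0$ when either coordinate is lowered to a positive value.

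For $\tau\in(0,1)$, let $g(\tau)$ be the largest $t$ with $t(\tau,1-\tau)\in K_0$. The preceding properties show that $0<g\le B$, that $\tau g(\tau)$ is nondecreasing, and that $(1-\tau)g(\tau)$ is nonincreasing. For regular $X$, Step 1 and (7) give

$$\rho(X)-\mathbb EX=\max_{0<\tau<1}g(\tau)D_X(\tau). \tag{8}$$

The maximizer in (8) is unique. Otherwise, averaging two optimal measures would give one with two support points in $(0,1)$.

**Step 3: The planar set is convex.** Fix $\tau_0\in(0,1)$ and let $\Lambda_s(\tau)=(1-s)(1-\tau)+s\tau$. We claim that $g\Lambda_s$ attains its supremum at $\tau_0$ for some $s\in[0,1]$. Write

$$A_-(f)=\sup_{0<\tau\le\tau_0}g(\tau)f(\tau),\qquad A_+(f)=\sup_{\tau_0\le\tau<1}g(\tau)f(\tau).$$

By the monotonicity in Step 2, both $A_+(\Lambda_0)$ and $A_-(\Lambda_1)$ are attained at $\tau_0$. The claim thus holds with $s=0$ or $s=1$ unless

$$A_-(\Lambda_0)>A_+(\Lambda_0)\quad\text{and}\quad A_-(\Lambda_1)<A_+(\Lambda_1). \tag{9}$$

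Assume (9). For $n\ge2$, the polynomial

$$f_{n,s}(\tau)=\Lambda_s(\tau)-(1-s)(1-\tau)^n-s\tau^n$$

is strictly concave on $[0,1]$ and vanishes at both ends. It equals $D_X$ for the regular variable $X=f_{n,s}'(V)$, where $V$ is uniform on $(0,1)$. Moreover, $f_{n,s}\uparrow\Lambda_s$ on $(0,1)$.

For large $n$, the inequalities (9) therefore hold for $f_{n,0}$ and $f_{n,1}$. Continuity in $s$ gives $s_n$ with $A_-(f_{n,s_n})=A_+(f_{n,s_n})$. The monotonicity in Step 2 makes $g$ continuous, and $gf_{n,s_n}$ is positive and tends to zero at both ends, so both suprema are attained. Uniqueness in (8) forces the maximizer to be $\tau_0$. Passing to a convergent subsequence of $s_n$ proves the claim.

The claim says that $1/g$ has an affine minorant touching it at each point. Thus $1/g$ is convex, and so is its perspective $(a+b)/g(a/(a+b))$. The set $K_0$ is the sublevel set of this perspective at height one, so it is convex.

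Let $K$ be the closure of $K_0$. By (8) and $L_1$-continuity,

$$\rho=\max_{(a,b)\in K}T_{a,b}. \tag{10}$$

Exchanging the maximum over $K$ with the minimum over $z$ gives (6) for the absolute norm $N(v,w)=\max_K(a|v|+b|w|)$, which has $N(1,0)\le1$.

**Step 4: One dual variable suffices.** Given $N$ as in (iii), let $K$ be the part of its dual unit ball in the closed positive quadrant. This set is compact, convex, and stable under lowering coordinates within the quadrant. The same exchange turns (6) into (10). Since $a\le1$ on $K$, (7) shows that $\rho\in\mathcal R$.

For $y\in\mathcal Y=[-N(1,0),N(0,1)]$, define the concave function

$$h(y)=\max\{b:(b-y,b)\in K\}.$$

It is nondecreasing. Indeed, for $y'>y$, either $(h(y)-y',h(y))\in K$ or $h(y)<y'\le h(y')$. By symmetry, $h(y)-y$ is nonincreasing, so $h$ is 1-Lipschitz. Every $(a,b)\in K$ is dominated by the point $(h(y)-y,h(y))\in K$ with $y=b-a$. Consequently,

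$$G(z,y,x)=x+(h(y)-y)(z-x)_++h(y)(x-z)_+,\qquad \mathcal Z=[0,1], \tag{11}$$

represents $\rho$. It is Lipschitz, convex in $z$ and concave in $y$, which proves (ii).

**Step 5: Recovering the norm.** For $v,w\ge0$ and small $\varepsilon$, let $X_\varepsilon$ equal $-1$ with probability $\varepsilon v$, equal $1$ with probability $\varepsilon w$, and equal $0$ otherwise. Then

$$N(v,w)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(\rho(X_\varepsilon)-\mathbb EX_\varepsilon\big). \tag{12}$$

Taking $z=0$ in (6) bounds the quotient above by $N(v,w)$. For the reverse bound, fix $(a,b)\in K$ with $a,b>0$. For small $\varepsilon$, the minimum defining $T_{a,b}(X_\varepsilon)$ is attained at $z=0$ and equals $\varepsilon(av+bw)$. Such points are dense in $K$, so (12) holds and $N$ is unique.

If $q(\rho)=0$, then $\rho$ is concave in the law on $\mathcal P$, and by rescaling on every bounded interval. By (12), $N$ is concave as well as convex on the positive quadrant, so it is linear there. Conversely, a weighted $\ell_1$ norm gives $\rho=T_{a,b}$, which needs no dual variable. ■

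As a remark, hypothesis (i) was used only in Lemma 1 and Step 1. Both remain valid if $\rho(P)=\min_{z\in\mathbb R}U(z,P)$ for all compactly supported laws, where $U$ is finite and convex in $P$, and the set of minimizers shifts with $X$. For Step 1, choose $c$ so that $X$ and $2X+c$ share a minimizer, and apply Lemma 3. When $U$ is an expected loss, Step 5 then recovers the classification of [7] on $L_\infty$.

### C. Higher dimensions

We use geometrically spaced levels. Given $n$, $\theta_0\in(0,1]$ and $\eta>0$, put

$$\theta_i=\theta_0e^{-i\eta},\qquad \tau_i=\tfrac12(\theta_{i-1}+\theta_i),\qquad \kappa=\tanh(\eta/2),$$

for $i=1,\dots,n$. Then $\theta_{i-1}=(1+\kappa)\tau_i$ and $\theta_i=(1-\kappa)\tau_i$. From now on, $B\ge2$.

*Lemma 4:* Let $\theta_0=1$ and $\eta=(\ln B)/n$. The measure $\rho=\frac1n\sum_iC_{\tau_i}$ belongs to $\mathcal R_B$, has an $(n,0)$-representation, and satisfies $e_{n-1,q}(\rho)\ge\kappa/(4n)$ for every $q$.

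*Proof:* The first two statements follow from (2). For $u\in\mathbb R^n$ with $\|u\|_1=1$, divide $[0,1)$ into consecutive half-open intervals of lengths $|u_1|,\dots,|u_n|$. Let $S_u=(1+\kappa\operatorname{sgn}u_i)\tau_i$ on the $i$th interval. This function is nonincreasing and depends continuously on $u$ in $L_1$. It is therefore the survival function of a continuous family $P_u\in\mathcal P$.

On $[\theta_i,\theta_{i-1}]$, the function $\min\{1,\cdot/\tau_j\}$ is affine for $j\ne i$. For $j=i$, its value at the midpoint exceeds the average of its endpoint values by $\kappa/2$. By (3), $\Delta_\rho(P_u,P_{-u})=\kappa/(2n)$ for all $u$. Now apply Lemma 2(i) and (5). ■

*Lemma 5:* Let $p\ge2$, $q\ge1$, $n=p+q-1$, $\theta_0=B^{-1/2}$ and $\eta=(\ln B)/(2n)$. There is $\rho\in\mathcal R_B$ with a $(p,q)$-representation such that $p(\rho)=p$ and

$$e_{p',q-1}(\rho)\ge\frac{\kappa}{224\,n(p-1)}\qquad\text{for every }p'.$$

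*Proof:* **Step 1: Construction.** Divide $[\frac12,1)$ into $n$ equal cells with midpoints $x_1<\dots<x_n$. For $u\in[-1,1]^n$, define $P_u\in\mathcal P$ by the survival function

$$S_u=\begin{cases}\theta_0&\text{on }[0,\tfrac12),\\ \tau_i\big(1+\kappa(1-u_i)/2\big)&\text{on the left half of cell }i,\\ \tau_i\big(1-\kappa(1-u_i)/2\big)&\text{on the right half of cell }i.\end{cases}$$

The integral of $S_u$ over each cell is independent of $u$, and so is the mean $\bar x$. The point $x_i$ is a $(1-\tau_i)$-quantile of $P_u$, so (2) gives

$$C_{\tau_i}(P_u)=C_{\tau_i}(P_0)+\kappa u_i/(8n). \tag{13}$$

By (3), $1\ge C_{\tau_i}(P_0)-\bar x\ge(1-\theta_0)/2>1/7$. We can thus choose $\lambda_i\in[1/7,1]$ so that $R_i=(1-\lambda_i)\mathbb E+\lambda_iC_{\tau_i}$ satisfies $R_i(P_0)=\bar x+1/7$.

Let $I=\{p-1,\dots,n\}$, which has $q+1$ elements. With $\zeta_i=z_1+z_2x_i$, define

$$\rho_I(X)=\min_{z\in\mathbb R^2}\max_{i\in I}\mathbb E\Big[(1-\lambda_i)X+\lambda_i\Big(\zeta_i+\frac{(X-\zeta_i)_+}{\tau_i}\Big)\Big],$$

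$$\rho=\frac1{p-1}\Big(\rho_I+\sum_{i\le p-2}C_{\tau_i}\Big).$$

The objective is coercive in $z$, uniformly over bounded sets of $X$. The integrand is nondecreasing in $X$, and jointly convex and positively homogeneous in $(z,X)$. It increases by $c$ when $c$ is added to both $X$ and $z_1$. Hence $\rho_I\in\mathcal R$, and taking $z_2=0$ shows that $\rho_I\le C_{1/B}$. Writing the maximum over $I$ as a maximum over a $q$-dimensional simplex gives a $(p,q)$-representation of $\rho\in\mathcal R_B$.

We also have

$$\rho_I(P)\ge\max_{i\in I}R_i(P). \tag{14}$$

Taking $z=(0,1)$ shows that equality holds if $x_i$ is a $(1-\tau_i)$-quantile of $P$ for all $i\in I$.

**Step 2: Dual variables.** Let $u$ be supported on the $q$ coordinates in $I\setminus\{n\}$, with $\|u\|_\infty=1$. By (13) and equality in (14),

$$\rho(P_u)=\rho(P_0)+\frac{\kappa}{8n(p-1)}\max_{i\in I}\lambda_iu_i.$$

The maxima for $u$ and $-u$ are both nonnegative, and one is at least $1/7$. Since $\frac12P_u+\frac12P_{-u}=P_0$, we get $\Delta_\rho(P_u,P_{-u})\le-\kappa/(112\,n(p-1))$. Lemma 2(ii) and (5) give the stated bound.

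**Step 3: Primal variables.** The law $P_0$ is discrete, with atoms at $0$, at $\frac12$ and at each $x_i$, among other points. For $u\in\mathbb R^p$ with $\|u\|_\infty=1$, move the atom at $x_i$ to $x_i+\varepsilon u_i$ for each $i\le p-2$. Then restore the mean by transferring mass between $0$ and $\frac12$. Let $W_u$ have the resulting law.

For a fixed small $\varepsilon>0$, this law is well defined and continuous in $u$. Its $(1-\tau_i)$-quantile is unique, and equals $x_i+\varepsilon u_i$ for $i\le p-2$ and $x_i$ for $i\in I$. Moreover, $R_i(W_u)=\bar x+1/7$ for all $i\in I$. By (14) and its equality case, the CVaR mixture

$$\frac1{p-1}\Big(\tfrac12R_{n-1}+\tfrac12R_n+\sum_{i\le p-2}C_{\tau_i}\Big)$$

is optimal for $W_u$. It is then also optimal for $X_u=[2+u_{p-1}+(2+u_p)W_u]/8$.

Suppose $p(\rho)<p$. Lemmas 2(i) and 3 give $u\ne0$ such that $X_u$ and $X_{-u}$ have equal $(1-\tau_i)$-quantiles for $i\le p-2$ and for $i=n-1,n$. The last two equations read $u_{p-1}+u_px_i=0$, so $u_{p-1}=u_p=0$. The others then give $u=0$, a contradiction. ■

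*Theorem 2: (Possible Dimensions)* As $\rho$ ranges over the representable members of $\mathcal R$, the pair $(p(\rho),q(\rho))$ takes exactly the values

$$(0,0),\quad(1,0),\quad(1,1),\quad\text{and}\quad(p,q)\ \text{ with }p\ge2,\ q\ge0.$$

Each value occurs for a measure having a single representation that attains both minima.

*Proof:* If $p(\rho)=0$, then

$$\rho(P)\le\int\max_yG(y,x)\,P(dx)=\int\rho(\delta_x)\,P(dx)=\int x\,P(dx).$$

The reverse inequality follows from (4). So $\rho$ is the mean, whose pair is $(0,0)$. Theorem 1 shows that the pairs with $p(\rho)=1$ are $(1,0)$ and $(1,1)$. Lemma 4 with $n=p$ supplies $(p,0)$, and Lemma 5 supplies the remaining pairs. ■

### D. Approximation

*Theorem 3: (Approximation Rate)* There are absolute constants $c_1,c_2>0$ such that, for all $B\ge2$ and $p,q\ge0$, with $k=1+\min\{p,q\}$,

$$\frac{c_1}k\min\Big\{1,\frac{\ln B}k\Big\}\ \le\ \sup_{\rho\in\mathcal R_B}e_{p,q}(\rho)\ \le\ \frac{c_2}k\min\Big\{1,\frac{\ln B}k\Big\}.$$

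When $q\le p$, the lower bound is witnessed by a measure with $p(\rho)=2$.

*Proof:* For the lower bound, note that $\tanh t\ge\frac12\min\{1,t\}$ for $t\ge0$. If $p<q$, use Lemma 4 with $n=p+1$. If $q\le p$, use Lemma 5 with dimensions $(2,q+1)$.

For the upper bound, a constant formula suffices when $k\le2$. Otherwise, let $n=\lfloor\min\{p,q\}/2\rfloor\ge k/4$ and $\ell=\ln(B+1)\le2\ln B$. It is enough to prove that every $\rho\in\mathcal R_B$ satisfies

$$e_{2n,2n}(\rho)\le\frac4n\min\Big\{1,\frac\ell n\Big\}. \tag{15}$$

**Step 1: Reduction to $n$ statistics.** For $j=1,\dots,n$, put $s_j=\ln B-\ell+2j\ell/n$ and

$$f_j(z,x)=(x-z)_+-\frac zB+\frac{e^{\ell z-s_j}}\ell,\qquad m_j(P)=\min_{z\in[0,1]}\int f_j(z,x)\,P(dx).$$

For $\tau\in(0,1]$, let $\theta=\tau+1/B$ and $d_j(\tau)=\frac\theta\ell(s_j+\ln\theta-1)$. Direct substitution gives

$$f_j(z,x)+d_j(\tau)=(x-z)_++\tau z+\frac\theta\ell(e^\delta-1-\delta),\qquad \delta=\ell z-\ln\theta-s_j.$$

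The last term is nonnegative. For every $z\in[0,1]$, the number $\ell z-\ln\theta$ lies in $[\ln B-\ell,\ln B+\ell]$, so some $j$ gives $-2\ell/n\le\delta\le0$. For $\delta\le0$ we have $e^\delta-1-\delta\le\min\{|\delta|,\delta^2/2\}$. Applying this at a minimizer of (2) in $[0,1]$, we obtain

$$0\le\min_j\{m_j(P)+d_j(\tau)\}-\tau C_\tau(P)\le\frac{2\theta}n\min\Big\{1,\frac\ell n\Big\}.$$

Define $\Phi(m)=\sup_{\mu\in\mathcal M}\int\tau^{-1}\min_j\{m_j+d_j(\tau)\}\,\mu(d\tau)$. By Lemma 1, $\Phi$ is finite and Lipschitz on $\mathbb R^n$, and $\int(\theta/\tau)\,d\mu\le2$. Hence $|\Phi(m(P))-\rho(P)|$ is at most the right side of (15).

**Step 2: A formula for any polynomial in these statistics.** The vectors $m(P)$ lie in a compact cube $J$, on which $\Phi$ is a uniform limit of polynomials. It remains to represent $\Psi(m(P))$ by a $(2n,2n)$-formula for each polynomial $\Psi$.

Choose $H>0$ so that $\Psi_1(m)=\Psi(m)+\frac H2\|m\|_2^2$ is convex on $J$. Let $\Psi_1^*(\beta)=\max_{m\in J}\{\beta\cdot m-\Psi_1(m)\}$, and let $J'$ be a compact cube containing $\nabla\Psi_1(J)$ and $-HJ$. Take primal variables $(\alpha,z)$ and dual variables $(\beta,y)$, both in $J'\times[0,1]^n$, and set

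$$G=\sum_{j=1}^n\big[(\lambda+\alpha_j+\beta_j)f_j(z_j,x)-\lambda f_j(y_j,x)\big]+\frac{\|\alpha\|_2^2}{2H}-\Psi_1^*(\beta).$$

For $\lambda>0$, this is continuous and concave in $(\beta,y)$.

To check convexity in $(\alpha,z)$, replace $t_+$ in $f_j$ by $\varepsilon\ln(1+e^{t/\varepsilon})$. The derivatives in $z$ then satisfy $|f_j'|\le L$ and $f_j''\ge\sigma>0$, with $L$ and $\sigma$ independent of $\varepsilon$. The Hessian in $(\alpha,z)$ is block diagonal, with blocks

$$\begin{pmatrix}1/H&f_j'\\ f_j'&(\lambda+\alpha_j+\beta_j)f_j''\end{pmatrix}.$$

Choose $\lambda>0$ so that $\lambda+\alpha_j+\beta_j\ge HL^2/\sigma$ throughout the domain. The blocks are then positive semidefinite, and convexity survives the limit $\varepsilon\to0$.

We compute the saddle value in max-min order, with $m=m(P)$. Minimizing over $z$ gives $\sum_j(\lambda+\alpha_j+\beta_j)m_j$. The terms in $\alpha$ then have minimum $-\frac H2\|m\|_2^2$, the terms in $y$ have maximum $-\lambda\sum_jm_j$, and the terms in $\beta$ have maximum $\Psi_1(m)$. The total is $\Psi(m)$. ■

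Theorems 1 and 3 show a sharp change between $p(\rho)=1$ and $p(\rho)=2$. In the first case, one dual variable is exact. In the second, approximation can require as many dual variables, up to a constant factor, as the hardest member of $\mathcal R_B$.

## IV. Examples

Three familiar measures are instances of (6). We describe each norm for $v,w\ge0$.

- *Mean-CVaR:* $N=av+bw$ with $0<a\le1$ and $b>0$ gives (7). Its dimensions are $(1,0)$.
- *Absolute semi-deviation:* $N=r\max\{v,w\}$ with $0<r\le1$. The minimum is attained at $z=\mathbb EX$, giving $\mathbb EX+r\mathbb E(X-\mathbb EX)_+$. Its dimensions are $(1,1)$, so no number of primal variables can replace the dual variable used in [1].
- *Expectiles:* $N=(t-1)\max\{v/t,w\}$ with $t>1$. The minimum is attained at the root $z$ of $\mathbb E(z-X)_+=t\,\mathbb E(X-z)_+$, and $\rho(X)$ equals this root. The dimensions are $(1,1)$.

Any other admissible norm gives a loss through (11). For the Euclidean norm, it is

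$$G(z,y,x)=x+\tfrac12\sqrt{2-y^2}\,|x-z|+\tfrac12y(x-z),\qquad y\in[-1,1].$$

A spectral measure $R_\mu$ whose mixing measure has infinite support has no representation at all. Given any $d$ support points $\tau_i\in(0,1)$, perturb the uniform quantile function by $\sum_iu_i\psi_i$, where the $\psi_i$ are small smooth bumps with disjoint supports and $\psi_i(1-\tau_i)\ne0$. Lemmas 2(i) and 3 then rule out fewer than $d$ primal variables.

Finally, consider the functionally coherent measures of [1], which depend on CVaR at $m$ fixed levels. They do not attain the rate of Theorem 3, even for the absolute semi-deviation, which lies in $\mathcal R_2$. To see this, let $h=1/(2m+2)$ and choose an interval $(\tau-h/2,\tau+h/2)\subset[\frac14,\frac34]$ containing none of the $m$ tail masses. Let $P=(1-\tau)\delta_0+\tau\delta_1$, and obtain $P'$ by moving mass $h/2$ from each of $0$ and $1$ to $\frac12$.

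By (3), these laws have the same mean and the same CVaR at all $m$ levels. Their semi-deviation risks differ by $\frac{rh}2\min\{\tau,1-\tau\}\ge rh/8$. Every approximation based on those levels therefore has error at least $r/(32(m+1))$. For fixed $B$, accuracy $\varepsilon$ can thus require order $\varepsilon^{-1}$ fixed levels, whereas order $\varepsilon^{-1/2}$ minimax variables always suffice.

## V. Conclusion

We classified the law-invariant coherent minimax risk measures with one primal variable, found all pairs of minimal dimensions, and determined the worst-case approximation error up to absolute constants. These results concern the size of formula (1) and do not bound the sample complexity of RaQL. The approximating formulas in Theorem 3 need not be coherent, and we have not controlled their Lipschitz constants. Whether coherent formulas can achieve the same rate remains open.
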